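\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\coin}{\boldsymbol{C}}
\newcommand{\KL}{D_{1}}
\newcommand{\Sh}{\mathrm{H}}
\newcommand{\stat}{\trianglerighteq}
\newcommand{\atoms}{\widehat{\Omega}}
\DeclareMathOperator{\ev}{ev}

\title{A logarithm at every place}
\author{Claude}
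\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What can be measured about several probability distributions if the data may be summarized but no noise may be added?
One candidate is the probability that independent draws, one from each distribution, are equal.
Its negative logarithm adds over repetitions and cannot grow when the data are replaced by a statistic, yet it is missing from the classification of additive divergences.
This paper classifies the functionals with these two properties.
The continuous ones are mixtures over a region of exponents that has one more dimension than the known one and joins the R\'enyi entropies to the multivariate R\'enyi divergences.
Without continuity, on distributions with algebraic probabilities, there are further families attached to the primes and to the Galois conjugations, and there is nothing else.
The mixture is always unique.
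A single transcendental probability makes the list incomplete.
Under a regularity condition, the same functionals give the best rate at which a statistic can turn samples of one experiment exactly into samples of another.
In one example that rate is $2/3$, and it is set by a conjugate distribution with a negative entry.
\end{abstract}

\section{Introduction}\label{sec:intro}

The additive ways of comparing $W$ probability distributions are now known.
A functional that adds over independent products and never increases under a Markov kernel is a mixture of the logarithms of the weights
\[
Z_{\alpha}(\bpi):=\sum_{x}\prod_{k=1}^{W}\pi_{k}(x)^{\alpha_{k}},\qquad\sum_{k}\alpha_{k}=1
\]
and of their limits~\cite{haapasalo2025,balsubramani2026}.
In~\cite{balsubramani2026} these weights are read as coincidence probabilities.
The reading is asymptotic, since it concerns long samples that share an empirical distribution.
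The literal coincidence, in which one draw from each distribution gives the same outcome, has probability $Z_{(1,\dots,1)}$, and that paper notes that its exponent is off the slice $\sum_{k}\alpha_{k}=1$.

What excludes the literal coincidence is noise.
Appending a coin flip to every draw makes agreement less likely while telling us nothing about the distributions.
Applying a function to the draws does no such thing, because equal outcomes stay equal.
This suggests a question.
Which additive functionals are monotone when data processing means taking a statistic, with no randomization?

The answer has an analytic part and an arithmetic part.
In the analytic part the slice thickens.
The simplex becomes the region $\alpha\ge0$, $\sum_{k}\alpha_{k}\ge1$, which contains the exponents of all literal coincidences.
The mixed-sign cones become the region where at most one exponent is positive and $\sum_{k}\alpha_{k}\le1$.
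The R\'enyi entropies of the components lie along the coordinate axes.
These regions and their limits account for every continuous functional (Corollary~\ref{cor:continuous}).

The arithmetic part arises because a statistic can only add probabilities together, and addition obeys the triangle inequality in every absolute value.
One may therefore measure the probabilities of one component $p$-adically, or after a Galois conjugation, and still obtain a monotone functional.
Theorem~\ref{thm:rep} shows that for algebraic probabilities this completes the list, with no continuity or measurability assumed, and that the representing measure is unique.
The statement fails over every field that contains a transcendental number (Proposition~\ref{prop:fisher}).

The classification rests on a coding theorem.
Theorem~\ref{thm:rate} gives the optimal rate at which one deterministic map turns samples of $\bP$ into samples of $\bQ$, without error, under all $W$ hypotheses at once.
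Its proof builds a Markov kernel that respects the triangle inequality in every absolute value, and then removes the randomness of that kernel at the price of logarithmically many further samples.

\section{Setup}\label{sec:setup}

Fix $W\ge1$ and a subfield $K\subseteq\R$.
A \emph{$K$-tuple} $\bpi=(\pi_{1},\dots,\pi_{W})$ is a list of probability vectors on a finite alphabet whose entries are positive and lie in $K$.
Its \emph{rows} are the vectors $\bpi(x)=(\pi_{1}(x),\dots,\pi_{W}(x))$.
Rows are added and multiplied coordinatewise, and $u^{\alpha}:=\prod_{k}u_{k}^{\alpha_{k}}$.
The product $\bpi\otimes\bpi'$ has rows $\bpi(x)\bpi'(x')$.
We write $\coin_{a}$ for the tuple whose components all equal $(a,1-a)$, $\Sh$ for Shannon entropy, $\KL$ for relative entropy, and $E:=\{e_{1},\dots,e_{W}\}$.

The tuple $\bpi'$ is a \emph{statistic} of $\bpi$, written $\bpi\stat\bpi'$, if some map $f$ between the alphabets satisfies $\bpi'(y)=\sum_{f(x)=y}\bpi(x)$ for all $y$.
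An \emph{additive monotone} is a real-valued function $D$ on $K$-tuples such that
\[
\bpi\stat\bpi'\ \Longrightarrow\ D(\bpi)\ge D(\bpi'),\qquad D(\bpi\otimes\bpi')=D(\bpi)+D(\bpi')
\]
It vanishes on the one-point tuple and is therefore nonnegative.

A Markov kernel is a statistic of the data together with independent noise.
The divergences of~\cite{balsubramani2026}, on finite alphabets, are thus the additive monotones on $\R$-tuples that vanish whenever all components agree.
That vanishing is automatic under Markov kernels, and it is the condition dropped here.

\section{The atom space: off the slice and at hidden places}\label{sec:atoms}

Unless stated otherwise, $K$ is a field of real algebraic numbers, such as $\Q$, $\Q(\sqrt5)$ or the field of all real algebraic numbers.
A \emph{place} $w$ of $K$ is an absolute value $|\cdot|_{w}$ that extends the usual or a $p$-adic absolute value of $\Q$.
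The archimedean places have the form $|\iota(\cdot)|$ for an embedding $\iota:K\to\mathbb{C}$.
The inclusion $K\subseteq\R$ gives the \emph{standard} place, and we call every other place \emph{hidden}.

\subsection{Finite atoms}

The standard place contributes two regions of $\R^{W}$, which meet only in $E$:
\begin{align*}
\Omega_{+}&:=\{\alpha:\ \alpha\ge0,\ \textstyle\sum_{l}\alpha_{l}\ge1\}\\
\Omega_{-}&:=\{\alpha:\ \text{at most one }\alpha_{l}\text{ is positive},\ \textstyle\sum_{l}\alpha_{l}\le1\}
\end{align*}
Each component $k$ and hidden place $w$ contribute a \emph{page}
\[
\Omega_{k,w}:=\{(\alpha,s)\in\R^{W}\times\R:\ \alpha\le0,\ s>0,\ \text{and }s+\textstyle\sum_{l}\alpha_{l}\le1\text{ if }w\text{ is archimedean}\}
\]
The \emph{weight} of an index $\xi$ is $\chi_{\xi}(u):=u^{\alpha}$ on $\Omega_{\pm}$ and $\chi_{\xi}(u):=u^{\alpha}|u_{k}|_{w}^{s}$ on $\Omega_{k,w}$.
At $s=0$ every page is attached to the negative orthant of $\Omega_{-}$.
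For $\xi\notin E$ put
\[
Z_{\xi}(\bpi):=\sum_{x}\chi_{\xi}(\bpi(x)),\qquad L_{\xi}:=\log Z_{\xi},\qquad\Phi_{\xi}:=\varsigma_{\xi}L_{\xi}
\]
where the sign $\varsigma_{\xi}$ is $-1$ on $\Omega_{+}$ and $+1$ elsewhere.
The $\Phi_{\xi}$ are the \emph{finite atoms}.
For $\alpha=ae_{k}$ the atom is $|1-a|$ times the R\'enyi entropy of $\pi_{k}$ of order $a\in\R\setminus\{1\}$.

\subsection{Boundary atoms}

Replacing $1$ by $0$ in the inequalities that define a region gives its cone of directions at infinity.
Put $\|\xi\|:=\|\alpha\|_{1}+s$, with $s=0$ at the standard place.
A direction with $\|\xi\|=1$ defines a \emph{tropical atom} $\Phi_{\xi}:=\varsigma_{\xi}L_{\xi}$, where the sign is that of its region and now
\[
L_{\xi}(\bpi):=\log\max_{x}\chi_{\xi}(\bpi(x))=\lim_{t\to\infty}t^{-1}\log Z_{t\xi}(\bpi)
\]
The \emph{vertex atoms} are $\Sh(\pi_{k})$ and $\KL(\pi_{k}\|\pi_{l})$ for $l\ne k$.
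They too are limits of rescaled finite atoms.
Indeed $\alpha-e_{k}=\sum_{l\ne k}\alpha_{l}(e_{l}-e_{k})+(\sum_{l}\alpha_{l}-1)e_{k}$, and near $e_{k}$ these coefficients are all nonnegative on $\Omega_{+}$ and all nonpositive on $\Omega_{-}$.
Taylor expansion gives
\begin{equation}\label{eq:vertex}
\Phi_{\alpha}(\bpi)=\sum_{l\ne k}|\alpha_{l}|\,\KL(\pi_{k}\|\pi_{l})+\Big|\sum_{l}\alpha_{l}-1\Big|\,\Sh(\pi_{k})+O(\|\alpha-e_{k}\|^{2})
\end{equation}

Let $\atoms$ be the disjoint union of the finite, tropical and vertex indices.
The places over a given place of $\Q$ form a compact metrizable space under pointwise convergence, so $\atoms$ is a standard Borel space.
An atom is \emph{standard} if it involves no hidden place.

\begin{lemma}[Monotonicity]\label{lem:monotone}
Every atom is an additive monotone.
\end{lemma}

\begin{lemma}[The atoms are distinct]\label{lem:distinct}
Let $\xi,\xi'$ be finite or tropical indices.
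Then $L_{\xi}$ is not identically zero, and $L_{\xi}=cL_{\xi'}$ with $c>0$ implies $\xi=\xi'$.
\end{lemma}

\begin{lemma}[There are no other limits]\label{lem:closure}
Every pointwise limit of nonnegative multiples of finite atoms is a nonnegative multiple of a finite or tropical atom, or a nonnegative combination of vertex atoms.
\end{lemma}

Appendix~\ref{app:atoms} proves the three lemmas.

\section{The representation theorem}\label{sec:rep}

\subsection{Statement}

\begin{theorem}[Representation over all places]\label{thm:rep}
Let $K$ be a field of real algebraic numbers.
A function $D$ on $K$-tuples is an additive monotone if and only if
\begin{equation}\label{eq:rep}
D(\bpi)=\int_{\atoms}\Phi_{\xi}(\bpi)\,dm(\xi)
\end{equation}
for a Borel measure $m$ on $\atoms$ that makes all these integrals finite.
The measure $m$ is unique.
\end{theorem}

Uniqueness means that no atom is a mixture of others.
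For $W\ge2$, in particular, $-\log Z_{(1,\dots,1)}$ cannot be assembled from entropies of the components and divergences between them.
The measure may be infinite.
For $K=\Q$, the logarithm of the common denominator of $\pi_{k}$ equals $\sum_{p}\log\max_{x}|\pi_{k}(x)|_{p}$, so it has a unit mass at one tropical atom for each prime.

Consider a tuple whose components all agree.
On it a finite or tropical atom reduces to the corresponding expression for $W=1$ with exponent $\sum_{l}\alpha_{l}$.
By Lemma~\ref{lem:distinct}, the atoms that vanish on all such tuples are the standard finite atoms with $\sum_{l}\alpha_{l}=1$, the standard tropical atoms with $\sum_{l}\alpha_{l}=0$, and the relative entropies.
These are the strata of~\cite{haapasalo2025,balsubramani2026}.
On $K$-tuples their representation is therefore one face of~\eqref{eq:rep}.

\subsection{Real probabilities}

Continuity removes the hidden places.

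\begin{corollary}[Continuous monotones]\label{cor:continuous}
The additive monotones on $\R$-tuples that are continuous on each fixed alphabet are exactly the integrals~\eqref{eq:rep} over the standard atoms that are finite on rational tuples.
The measure is unique.
\end{corollary}

Without continuity, the hypothesis on $K$ is sharp.
A field $K\subseteq\R$ that contains a transcendental number has a nonzero derivation $\partial:K\to K$, and a single distribution then has a Fisher information.

\begin{proposition}[Algebraicity is needed]\label{prop:fisher}
If $\partial$ is a nonzero derivation of $K\subseteq\R$, then $I(\bpi):=\sum_{x}(\partial\pi_{1}(x))^{2}/\pi_{1}(x)$ is an additive monotone on $K$-tuples.
It has no representation~\eqref{eq:rep}, even if the absolute values that are trivial on $\Q$ are admitted as places.
\end{proposition}

All results of this section are proved in Appendix~\ref{app:rep}.

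\section{Exact simulation by a statistic}\label{sec:rate}

The \emph{exact rate} from $\bP$ to $\bQ$ is
\[
R(\bP\to\bQ):=\sup\{n/N:\ \bP^{\otimes N}\stat\bQ^{\otimes n}\}
\]
Let $A(\bP)$ be the subring of $\R^{W}$ generated by the rows of $\bP$.
It contains the rows of every statistic of every power of $\bP$, so the rate is zero unless it contains the rows of $\bQ$.
Call $\bP$ \emph{regular} if each component $P_{k}$ satisfies two conditions.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item At every nonarchimedean place $w$, at least two outcomes have $|P_{k}(x)|_{w}\ge1$. In other words, $P_{k}$ is not a point mass modulo any prime.
\item If a conjugate $\iota(P_{k})$ is a probability vector, then $\iota(P_{k})=P_{k}$.
\end{enumerate}
Condition (R2) holds for all rational tuples, and (R1) holds as soon as every row occurs at least twice.

\begin{theorem}[The exact rate]\label{thm:rate}
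Let $\bP$ and $\bQ$ be $K$-tuples, with $\bP$ regular and the rows of $\bQ$ in $A(\bP)$.
Then
\begin{equation}\label{eq:rate}
R(\bP\to\bQ)=\inf_{\xi}\frac{\Phi_{\xi}(\bP)}{\Phi_{\xi}(\bQ)}
\end{equation}
where the infimum runs over the finite atoms with $\Phi_{\xi}(\bQ)>0$.
\end{theorem}

The proof, in Appendix~\ref{app:rate}, treats the outcomes of $\bQ^{\otimes n}$ as bins to be filled exactly with outcomes of $\bP^{\otimes N}$.
Each region of the atom space is dual to one requirement of this packing problem.
The region $\Omega_{+}$ says that every outcome fits into bins with enough room for it.
The region $\Omega_{-}$ says that every bin can be filled, in each coordinate separately, with small pieces.
A page says that every bin can be given pieces that are large enough at the hidden place to add up to its value there.

\section{A worked example: the golden coin}\label{sec:example}

Let $W=1$, $\varphi=(1+\sqrt5)/2$ and $K=\Q(\sqrt5)$, and take
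\[
\bQ=(\varphi^{-1},\varphi^{-2}),\qquad\bP=(\tfrac12,\tfrac12\varphi^{-1},\tfrac12\varphi^{-2})
\]
so that $\bP$ is the coin $\bQ$ erased half of the time.
The conjugate of $\bQ$ is $(-\varphi,\varphi^{2})$, and $\varphi$ is a unit.
Hence $\bP$ is regular, and $A(\bP)$ contains the entries of $\bQ$.

No standard atom ranks $\bQ$ above $\bP$.
For $\alpha\ge0$ the R\'enyi entropy of $\bP$ is at least $\log2$, and for $\alpha\le0$ we have $Z_{\alpha}(\bP)=2^{-\alpha}(1+Z_{\alpha}(\bQ))$.
No nonarchimedean atom does so either, since raising $s$ leaves the value at $\bQ$ unchanged and does not lower the value at $\bP$.

On the page of the conjugate place put $r:=s-\alpha$ and $Z:=Z_{\xi}(\bQ)=\varphi^{r}+\varphi^{2r}$.
Then $Z_{\xi}(\bP)=2^{-\alpha-s}(1+Z)$ and $\alpha+s\le\min(1,r)$, so
\[
\Phi_{\xi}(\bP)-\tfrac23\Phi_{\xi}(\bQ)\ \ge\ \log(1+Z)-\tfrac23\log Z-\min(1,r)\log2
\]
with equality at $(\alpha,s)=(0,1)$.
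Since $Z\ge2$, the first two terms on the right have a combined derivative in $r$ between $0$ and $\tfrac23\log\varphi<\log2$.
The right side is therefore smallest at $r=1$, where $Z=\varphi^{3}$ and $1+Z=2\varphi^{2}$ make it zero.
Theorem~\ref{thm:rate} gives
\[
R(\bP\to\bQ)=\tfrac23
\]
The binding constraint is the $\ell^{1}$ norm of the conjugate distribution, which is $\varphi^{2}$ for $\bP$ and $\varphi^{3}$ for $\bQ$.

\section{Relation to prior work}\label{sec:prior}

\subsection{Markov kernels}

Additive functionals that are monotone under Markov kernels were classified for two distributions in~\cite{mu2021}.
The case of several distributions is due to~\cite{haapasalo2025}, with general sample spaces in~\cite{haapasalo2026,balsubramani2026} and uniqueness in~\cite{balsubramani2026}.
The large-sample theorem behind the multivariate results is that of~\cite{farooq2024}, extended to unequal supports in~\cite{verhagen2024}.
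Entropies and relative entropies are axiomatized side by side in~\cite{gour2021}, under separate monotonicity conditions.
The order studied here is stricter than Blackwell's, so its cone of monotones is larger.
None of these theorems is used in the proofs below.

Two ideas from that literature are used.
One is to pass from a large-sample theorem to monotonicity in the atoms by tensoring with a fixed auxiliary tuple~\cite{haapasalo2025}.
The other is to prove uniqueness with a lattice of differences of maxima, as is done for the tropical stratum in~\cite{balsubramani2026}.
The shape of~\eqref{eq:rate} is that of Fritz's formula for regularized rates in ordered monoids~\cite[Theorem~8.24]{fritz2017}, where the infimum runs over all additive monotones and auxiliary resources are allowed.

\subsection{Simulating one source by another}

The closest operational result is by Yu and Tan~\cite{yu2019}.
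They treat one distribution and allow a multiplicative error in every output probability.
In that model the optimal rate is the least ratio of R\'enyi entropies over all real orders, which is the standard part of~\eqref{eq:rate} at $W=1$.
Their codes assign type classes to type classes, as the first step of the proof here does.
Section~\ref{sec:example} shows that the rate can drop when the error must be zero.

Exact simulation of dice in bounded time, including divisibility obstructions and coins of algebraic bias, is studied in~\cite{feldman1993}.
Block codes are described by homogeneous integer polynomials in~\cite{mossel2005}.
Conjugates that are again probabilities play a role like that of (R2) in the study of Bernoulli measures on Cantor space~\cite{akin2008}.
The logarithm of the $\ell^{1}$ norm of a signed distribution is familiar as an additive monotone in quantum computation~\cite{veitch2014}.
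Combining a positive fractional solution with a signed integral one is an idea from design theory~\cite{wilson1973}.

\section{Discussion}\label{sec:discussion}

\subsection{Regularity}

Theorem~\ref{thm:rate} is false without its regularity hypothesis.
Take $\bP=(\tfrac18,\tfrac78)$, which is a point mass modulo $7$, and $\bQ=(\tfrac{11}{32},\tfrac{21}{32})$.
Suppose $\bP^{\otimes N}\stat\bQ^{\otimes n}$.
The only outcome of $\bP^{\otimes N}$ whose probability is prime to $7$ must go to the only such outcome of $\bQ^{\otimes n}$.
Consider one of the $n$ outcomes of probability $\tfrac{21}{32}(\tfrac{11}{32})^{n-1}$, and let it receive $i$ of the $N$ outcomes of probability $7/8^{N}$.
Dividing by $7$ and reducing modulo $7$ gives $i\equiv6$.
Hence $6n\le N$, and the rate is at most $1/6$.

The infimum in~\eqref{eq:rate}, however, is at least $\log_{2}(8/7)>1/6$.
For $\alpha\ge0$ this is the min-entropy of $\bP$ in bits, and for $\alpha\le0$ convexity makes the ratio at least $1$.
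At the prime $2$ the ratio is then at least $3/5$.
At the prime $7$ the difference $Z_{\xi}(\bP)-Z_{\xi}(\bQ)$ is affine in $7^{-s}\in[0,1]$ and nonnegative at both ends.
At the other primes, raising $s$ fixes $\Phi_{\xi}(\bP)$ and does not raise $\Phi_{\xi}(\bQ)$.

\subsection{Scope}

A vanishing fraction of auxiliary samples repairs this failure.
For any $\bP$ and $\bQ$, Appendix~\ref{app:rep} gives a tuple $\brho$ such that Theorem~\ref{thm:rate} applies to $\bP^{\otimes a}\otimes\brho$ for all $a$.
Then $a^{-1}R(\bP^{\otimes a}\otimes\brho\to\bQ)$ decreases to the right side of~\eqref{eq:rate}.
This paper does not determine the unaided rate of an irregular source, or the discontinuous monotones over a transcendental field.

\section{Summary}\label{sec:summary}

Forbidding noise enlarges the classification of additive divergences in the following ways.

\begin{center}
\begin{tabular}{@{}lll@{}}
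\toprule
& \textbf{Markov kernels}~\cite{haapasalo2025,balsubramani2026} & \textbf{Statistics}\\
\midrule
Nonnegative exponents & $\sum_{k}\alpha_{k}=1$ & $\sum_{k}\alpha_{k}\ge1$\\
At most one positive exponent & $\sum_{k}\alpha_{k}=1$ & $\sum_{k}\alpha_{k}\le1$\\
Vertex atoms & $\KL(\pi_{k}\|\pi_{l})$ & $\KL(\pi_{k}\|\pi_{l})$ and $\Sh(\pi_{k})$\\
Hidden places & none & one page per component and place\\
\bottomrule
\end{tabular}
\end{center}

\appendix

\section{Proofs for Section~\ref{sec:atoms}}\label{app:atoms}

We use weak approximation in the following form: a number field is dense in the product of its completions at finitely many distinct places~\cite[Chapter~II]{neukirch1999}.
Finitely many distinct places of $K$ are already distinct on some number field inside $K$.

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
The boundary atoms are limits of rescaled finite atoms, so it is enough to treat finite atoms.
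Additivity holds because $\chi_{\xi}$ is multiplicative.
Monotonicity follows if $\chi_{\xi}$ is superadditive on $\Omega_{+}$ and subadditive elsewhere.

On $\Omega_{+}$, $u^{\alpha}$ is a weighted geometric mean raised to a power at least one, and both operations are superadditive and nondecreasing.

For the other regions, note that the product of a positive subadditive function and a positive nonincreasing function is subadditive.
Let $\alpha\in\Omega_{-}$ with $\alpha_{l}\le0$ for $l\ne k$.
If $\alpha_{k}\le1$, the subadditive factor is $u_{k}^{\alpha_{k}}$.
If $\alpha_{k}>1$, choose $\alpha'\ge\alpha$ with $\alpha'_{k}=\alpha_{k}$, $\alpha'_{l}\le0$ for $l\ne k$, and $\sum_{l}\alpha'_{l}=1$.
The subadditive factor is then $u^{\alpha'}$, the perspective of the convex function $\prod_{l\ne k}u_{l}^{\alpha'_{l}}$.
On a nonarchimedean page it is $|u_{k}|_{w}^{s}$.
On an archimedean page, $(\alpha,s)$ lies in the region $\Omega_{-}$ for $W+1$ coordinates and its monomial increases in the last coordinate.
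Subadditivity then follows from $|u_{k}+v_{k}|_{w}\le|u_{k}|_{w}+|v_{k}|_{w}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:distinct}]
Let $U:=(K\cap(0,1))^{W}$.
By weak approximation, the weight of an index on a page is unbounded on $U$.

\emph{Nonvanishing.}
Suppose $L_{\xi}=0$.
The tuples with rows $u$ and $1-u$ show that $\chi_{\xi}\le1$ on $U$, so $\chi_{\xi}(u)=u^{\alpha}$.
If $\xi$ is tropical, this monomial attains its maximum $1$ at $(\tfrac12,\dots,\tfrac12)$, which forces $\alpha=0$.
If $\xi$ is finite, comparing the rows $(u,v,1-u-v)$ with $(u+v,1-u-v)$ shows that the monomial is additive, hence linear, which forces $\alpha\in E$.
Both are excluded.

\emph{Distinctness.}
Choose $\bpi$ with $L_{\xi}(\bpi)\ne0$.
For $u\in U$ let $\bpi_{n}$ have the rows $u\,\bpi^{\otimes n}(x)$ and one more row $1-u$.
If $L_{\xi}(\bpi)>0$ then $L_{\xi}(\bpi_{n})-nL_{\xi}(\bpi)\to\log\chi_{\xi}(u)$.
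If $L_{\xi}(\bpi)<0$ then $L_{\xi}(\bpi_{n})\to\log\chi_{\xi}(1-u)$.
So $L_{\xi}=cL_{\xi'}$ gives $\chi_{\xi}=\chi_{\xi'}^{c}$ on $U$, and by multiplicativity on all of $K_{>0}^{W}$.
The functions $\log|u_{k}|_{w}$ are linearly independent by weak approximation.
The exponents of $\xi$ are therefore $c$ times those of $\xi'$, at the same components and places.
Finally, $L_{\xi}(\coin_{1/2})-\log\chi_{\xi}(\tfrac12,\dots,\tfrac12)$ is $\log2$ for a finite index and $0$ for a tropical one.
Either both indices are finite and $c=1$, or both are tropical and the normalization gives $c=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Up to relabeling there are countably many $K$-tuples, so it suffices to consider sequences.
Let $c_{n}\Phi_{\xi_{n}}\to F\ne0$.
We pass to subsequences freely.

Suppose first that $\xi_{n}\in\Omega_{k,w_{n}}$, with the $w_{n}$ all archimedean or all nonarchimedean.
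An algebraic number takes finitely many values under all places, so by a diagonal argument $|a|_{w_{n}}$ is eventually constant for each $a\in K$.
The limit is a place of the same kind or the trivial absolute value, and replacing every $w_{n}$ by it does not change $F$.
If the limit is trivial or standard, the weights become weights from $\Omega_{-}$.
Those in $E$ give the zero functional and can be discarded.

We may thus assume that all $\xi_{n}$ lie in one region and that one of three cases holds.
\begin{enumerate}[label=(\alph*)]
\item $\xi_{n}$ converges to a point outside $E$. Put $r_{n}:=1$.
\item $r_{n}:=\|\xi_{n}\|\to\infty$ and $\xi_{n}/r_{n}$ converges.
\item $r_{n}:=\|\xi_{n}-e_{k}\|\to0$ and $(\xi_{n}-e_{k})/r_{n}$ converges.
\end{enumerate}
A limit with $s=0$ is read as an index of $\Omega_{-}$.
Then $\Phi_{\xi_{n}}/r_{n}$ converges to a finite atom in case (a) and to a tropical atom in case (b).
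In case (c) it converges, by~\eqref{eq:vertex}, to a nonzero nonnegative combination of vertex atoms.
By Lemma~\ref{lem:distinct} the limit is never zero, so $c_{n}r_{n}$ converges and $F$ is a multiple of that limit.
\end{proof}

\section{Proofs for Section~\ref{sec:rate}}\label{app:rate}

\subsection{Reduction to repeated rows}

\begin{lemma}\label{lem:repeat}
If $\bP$ satisfies (R1), some power of $\bP$ has a statistic in which every row occurs at least twice.
\end{lemma}

\begin{proposition}\label{prop:core}
Let $\bP$ be regular, with pairwise distinct components and with every row occurring at least twice.
If the rows of $\bQ$ lie in $A(\bP)$ and $\Phi_{\xi}(\bP)\ge\Phi_{\xi}(\bQ)$ for all finite atoms, then $R(\bP\to\bQ)\ge1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Lemma~\ref{lem:monotone} gives the upper bound.
If $P_{k}=P_{l}$, the ring condition forces $Q_{k}=Q_{l}$, and one of the two components can be deleted.
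The atoms of the shorter tuples are atoms of the longer ones with a zero exponent, so we may assume that the components of $\bP$ are distinct.

Let $\bP^{\otimes b}\stat\brho$ be as in Lemma~\ref{lem:repeat}, and put $\bP':=\bP^{\otimes a}\otimes\brho$ for $a\ge1$.
Since $\bP^{\otimes(a+b)}\stat\bP'\stat\bP$, we have $A(\bP')=A(\bP)$, and $\bP'$ has distinct components and satisfies (R2).
Its rows are repeated.
If $r$ is a positive number not exceeding the infimum in~\eqref{eq:rate}, Proposition~\ref{prop:core} applies to $\bP'$ and $\bQ^{\otimes\lfloor ra\rfloor}$.
Hence $R(\bP\to\bQ)\ge\lfloor ra\rfloor/(a+b)$, and we let $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repeat}]
The products $\bP(x)\bP(x')$ with $x\ne x'$ generate the unit ideal of $A(\bP)$.
Otherwise some maximal ideal $\mathfrak{m}$ contains the rows of all outcomes but one.
The kernels of the coordinate projections have product zero, so $\mathfrak{m}$ contains one of them, say the $k$-th.
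Its image is then a maximal ideal of the finitely generated ring $\Z[P_{k}]$, and so it contains a rational prime.
By the extension theorem for valuations, some nonarchimedean place is less than $1$ on this ideal.
This contradicts (R1).

Introduce a variable $z_{x}$ for each outcome and put $S:=\sum_{x}z_{x}$, which takes the value $1$ at $z_{x}=\bP(x)$.
After homogenizing with $S$, we get a homogeneous integer polynomial $g$ that takes the value $1$ and contains no pure power of a variable.
Let $d$ be its degree.
For $b>d$ write
\[
z_{x}^{b-d}(S^{d}-g)=z_{x}^{b}+g_{x}^{+}-g_{x}^{-}
\]
where $g_{x}^{\pm}$ contain no pure powers and have nonnegative integer coefficients bounded independently of $b$.
Every monomial of degree $b$ other than a pure power stands for at least $b$ outcomes of $\bP^{\otimes b}$.
For large $b$ we can therefore choose disjoint sets of outcomes representing all the $z_{x}^{b}+g_{x}^{+}$ and $g_{x}^{-}$, leaving at least two outcomes for each such monomial.
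The two sets belonging to $x$ have the same total row, because the displayed polynomial takes the value $0$.
Collapse each set to a point.
\end{proof}

\subsection{Polynomials and plans}

The rest of this appendix proves Proposition~\ref{prop:core}, under its hypotheses.
Write $A:=A(\bP)$, let $K_{k}$ be the number field generated by the entries of $P_{k}$, and put $\KK:=\prod_{k}K_{k}$.
Let $\cO$ be the product of the rings of integers.
The projections $\Q A\to K_{k}$ are onto.
Their kernels are distinct, since otherwise some $P_{l}\ne P_{k}$ would be a conjugate of $P_{k}$, contrary to (R2).
By the Chinese remainder theorem, $\Q A=\KK$.

A \emph{place of $\KK$} is a pair $j=(k,w)$ with $w$ a place of $K_{k}$, and $|u|_{j}:=|u_{k}|_{w}$.
The standard places are written $k,l\in\{1,\dots,W\}$.
Each hidden place of $K_{k}$ extends to a hidden place of $K$.
The algebra $\KK_{\R}:=\KK\otimes\R$ is a product of copies of $\R$ and $\mathbb{C}$, one for each archimedean place.

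Let $u_{x}$, $x\in X$, be the distinct rows of $\bP$, with multiplicities $m_{x}\ge2$.
By (R2),
\begin{equation}\label{eq:negativity}
\sum_{x}m_{x}|u_{x}|_{j}>1\quad\text{at every hidden archimedean place }j
\end{equation}
At a nonarchimedean place $\max_{x}|u_{x}|_{j}\ge1$, and we call $j$ \emph{integral} if equality holds.

A \emph{type} of size $N$ is a vector $t\in\Z_{\ge0}^{X}$ with $|t|:=\sum_{x}t_{x}=N$.
A \emph{real type} may have nonnegative real entries.
Two types are adjacent if they differ by some $e_{a}-e_{b}$, and connectedness refers to this graph.
Put $S:=\sum_{x}m_{x}z_{x}$ and $S^{N}=\sum_{t}M_{t}z^{t}$.
Then $M_{t}$ counts the outcomes of $\bP^{\otimes N}$ of type $t$, each of which has row $u^{t}:=\prod_{x}u_{x}^{t_{x}}$.
Let $\ev:\R[z]\to\KK_{\R}$ substitute $u_{x}$ for $z_{x}$, so that $\ev S=1$.
A tuple with rows $v_{y}$ is a statistic of $\bP^{\otimes N}$ exactly when $S^{N}=\sum_{y}f_{y}$, where the $f_{y}$ have nonnegative integer coefficients and $\ev f_{y}=v_{y}$.

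Let $\Z[z]_{d}$ denote the forms of degree $d$.
The groups $A_{d}:=\ev\Z[z]_{d}$ increase to $A$.
Fix positive integers $c$ and $d_{0}$ with $c\,\cO\subseteq A_{d_{0}}$.
In particular $\ev\R[z]_{d}=\KK_{\R}$ for $d\ge d_{0}$.

Let $v_{y}\in A$ be the rows of $\bQ^{\otimes n}$.
A \emph{plan of size $N$ and thickness $B$} is a family of forms $f_{y}=\sum_{t\in C_{y}}\kappa_{y,t}z^{t}\in\R[z]_{N}$ with the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $\sum_{y}f_{y}=S^{N}$, and $\ev f_{y}$ agrees with $v_{y}$ at the standard places.
\item Each $C_{y}$ is connected, and $\kappa_{y,t}\ge B$ on it.
\item $\sum_{t}\kappa_{y,t}|u^{t}|_{j}\ge|v_{y}|_{j}$ for all $y$ and all hidden archimedean $j$.
\item For all $y$ and all nonarchimedean $j$, some $t\in C_{y}$ has $|c\,u^{t}|_{j}\ge|v_{y}|_{j}$, or else $j$ is integral and some $t\in C_{y}$ has $|u^{t}|_{j}=1$.
\end{enumerate}
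Property (P1) says that the plan is a Markov kernel.
The plan is \emph{exact} if $\ev f_{y}=v_{y}$ in $\KK_{\R}$.

\begin{lemma}[Existence of a plan]\label{lem:plan}
Let $\varepsilon>0$ be rational and $B\ge1$.
For all large $n$ with $\varepsilon n\in\Z$ there is a plan of size $(1+\varepsilon)n$ and thickness $B$.
\end{lemma}

\begin{lemma}[Matching the conjugates]\label{lem:exact}
A plan of size $N\ge2$ and thickness $2B$ yields an exact plan of size $N+O(\log N)$ and thickness $B$.
The implied constant depends only on $\bP$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
There are $B$ and $d$, depending only on $\bP$, such that an exact plan of size $N$ and thickness $B$ yields $\bP^{\otimes(N+d)}\stat\bQ^{\otimes n}$.
\end{lemma}

Together the lemmas produce $\bQ^{\otimes n}$ from $(1+\varepsilon)n+O(\log n)$ copies of $\bP$, which proves Proposition~\ref{prop:core}.

\subsection{Building the kernel}

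\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Put $N:=(1+\varepsilon)n$.
For a real type define
\[
h(t):=\sum_{x}t_{x}\log\frac{m_{x}|t|}{t_{x}},\qquad\ell_{j}(t):=\sum_{x}t_{x}\log|u_{x}|_{j}
\]
The function $h$ is concave and homogeneous, hence superadditive.
Since $m_{x}\ge2$, both $h(t)$ and $-\ell_{k}(t)$ are at least $|t|\log2$.
For types, $(|t|+1)^{-|X|}e^{h(t)}\le M_{t}\le e^{h(t)}$~\cite[Chapter~11]{cover2006}.
Primes mark the same objects for $\bQ$, on its alphabet $Y$ with all multiplicities one.
Types of $\bQ$ are written $\sigma$.

\emph{Duality.}
Consider the families of concave functions
\begin{align*}
\cF_{+}&:=\{h+\ell_{l},\ \ell_{l}:\ 1\le l\le W\},\qquad\cF_{0}:=\{h,-\ell_{1},\dots,-\ell_{W}\}\\
\cF_{j}&:=\cF_{0}\cup\{h+\ell_{j}\}\cup\{\ell_{j}-\ell_{l}:\ 1\le l\le W,\ l\ne j\}\quad\text{for archimedean }j\\
\cF_{j}&:=\cF_{0}\cup\{\ell_{j}\}\quad\text{for nonarchimedean }j
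\end{align*}
Take a nonnegative combination of one family in which $h$ has total coefficient $\lambda>0$.
By the Gibbs variational formula, its maximum over the simplex $\Delta(X)$ is $\lambda\log Z_{\xi}(\bP)$, where $\lambda\xi$ lists the coefficients of the $\ell$'s.
For $\cF_{+}$ the index $\xi$ lies in $\Omega_{+}$, and for $\cF_{j}$ it lies in $\Omega_{-}$ or on the page of $j$.
By hypothesis, the maximum for $\bP$ is at most that for $\bQ$ in the first case and at least that for $\bQ$ in the second.
The same holds for $\lambda=0$ by continuity.
For a finite family of continuous concave functions on a simplex, the vectors lying below one of its value vectors form a closed convex set.
Separating a point from this set gives two statements.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item For each $j$ and $\sigma\in\Delta(Y)$, some $t\in\Delta(X)$ has $F(t)\ge F'(\sigma)$ for all $F\in\cF_{j}$.
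\item For each $t\in\Delta(X)$, some $\sigma\in\Delta(Y)$ has $F'(\sigma)\ge F(t)$ for all $F\in\cF_{+}$.
\end{enumerate}

\emph{Margins.}
For archimedean $j$ let $p_{j}\in\Delta(X)$ be proportional to $(m_{x}|u_{x}|_{j})_{x}$.
At a standard place, $(h+\ell_{k})(t)=-|t|\,\KL(t/|t|\,\|\,p_{k})$.
Every $F\in\cF_{j}$ is positive at $p_{j}$, except for $h+\ell_{j}$ when $j$ is standard.
For standard $j$ this holds because the components are distinct.
For hidden $j$ it follows from~\eqref{eq:negativity} and $\ell_{j}-\ell_{l}\ge h+\ell_{j}$.

From now on $|t|=N$ and $|\sigma|=n$.
Call $t$ \emph{$k$-typical} if $(h+\ell_{k})(t)\ge-\eta N$, and call $\sigma$ $k$-typical if $(h'+\ell'_{k})(\sigma)\ge-\eta n$.
We claim that for suitable $\eta>0$ and $0<\delta<\tfrac12\log2$, the following hold for large $n$.
\begin{enumerate}[label=(\roman*)]
\item No $t$ is typical for two components. If $t$ and $\sigma$ are $k$-typical, then $F(t)\ge F'(\sigma)+4\delta n$ for all $F\in\cF_{k}$ other than $h+\ell_{k}$.
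\item Let $j$ be archimedean, and if $j$ is standard let $\sigma$ not be $j$-typical. Then some type $t=t(\sigma,j)$ has $F(t)\ge F'(\sigma)+4\delta n$ for all $F\in\cF_{j}$.
\item For each nonarchimedean $j$ and each $\sigma$, some type $t$ has $F(t)\ge F'(\sigma)+4\delta n$ for all $F\in\cF_{0}$ and meets the requirement of (P4) for the $y$ of type $\sigma$.
\item If $t$ is typical for no component, some type $\sigma=\sigma(t)$ has $F'(\sigma)\ge F(t)+4\delta n$ for all $F\in\cF_{+}$.
\end{enumerate}
A bounded change in a real type changes each of these functions by $O(\log n)$, so rounding is harmless.

For (i), apply (D1) at $\sigma=Q_{k}$.
The function $h+\ell_{k}$ forces $t=p_{k}$, so $(1+\varepsilon)F(p_{k})>F'(Q_{k})$ for the other $F\in\cF_{k}$.
By continuity (i) holds for small $\eta$, which we now fix.

For (ii), take $t_{0}$ from (D1) at $\sigma/n$ and put $t:=n(t_{0}+\varepsilon p_{j})$.
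Superadditivity gives the margin $\varepsilon nF(p_{j})$.
This leaves the case of standard $j$ and $F=h+\ell_{j}$, where $F'(\sigma/n)\le\min(F(t_{0}),-\eta)$.
The function $F(t_{0}+\varepsilon p_{j})-\min(F(t_{0}),-\eta)$ is continuous in $t_{0}\in\Delta(X)$.
It is positive by strict convexity of relative entropy, so it has a positive minimum.

For (iii), let $x_{*}$ maximize $|u_{x}|_{j}$, take $t_{0}$ from (D1), and put $\tilde t:=n(t_{0}+\varepsilon e_{x_{*}})$.
The margin on $\cF_{0}$ is at least $\varepsilon n\log2$.
Only finitely many pairs of an $x$ and a nonarchimedean $j$ have $|u_{x}|_{j}<1$, so one positive integer $c'$ satisfies $|u_{x}|_{j}^{c'}\le|c|_{j}$ for all of them.
Put $t_{x}:=\max(0,\lfloor\tilde t_{x}\rfloor-c')$ for $x\ne x_{*}$ and give the rest to $x_{*}$.
Then
\[
\ell_{j}(t)\ge\ell_{j}(\tilde t)\ge\ell'_{j}(\sigma)+\varepsilon n\log|u_{x_{*}}|_{j}
\]
which for large $n$ settles the finitely many places that are not integral.
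If $j$ is integral and $|u^{t}|_{j}<1$, some $x$ with $|u_{x}|_{j}<1$ has $0<t_{x}\le\tilde t_{x}-c'$.
In that case $\ell_{j}(t)\ge\ell'_{j}(\sigma)-\log|c|_{j}$.

For (iv), take $\sigma_{0}$ from (D2) at $t/N$.
Then $F'(n\sigma_{0})\ge F(t)-\varepsilon nF(t/N)$, and $F(t/N)\le-\min(\eta,\log2)$.

\emph{Supports.}
Number the outcomes $y$ of each type $\sigma$ by $i(y)=1,\dots,M'_{\sigma}$.
Let $\Gamma_{y}$ be the convex set of real types of size $N$ with
\[
h(t)\ge\log i(y)+\delta n,\qquad\ell_{l}(t)\le\ell'_{l}(\sigma)-\delta n\quad(1\le l\le W)
\]
It contains all the types that (i), (ii) and (iii) attach to $\sigma$.
Let $C_{y}$ be the set of types of size $N$ at $\ell^{\infty}$ distance less than $1$ from a point of $\Gamma_{y}$.
The types at distance less than $1$ from a single real type are obtained by rounding a fixed number of its noninteger coordinates up and the others down.
They form a nonempty connected set, which is contained in the corresponding set of every nearby real type.
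Since $\Gamma_{y}$ is connected, so is $C_{y}$.

\emph{Allocation.}
Call a quantity \emph{negligible} if it is uniformly at most $e^{-\delta n}$ times a polynomial in $n$.
There are only polynomially many types.
For parameters $\theta_{y,k}\in[0,1]$, we define $\kappa_{y,t}$ as the sum of the following amounts, where $y$ has type $\sigma$.
\begin{enumerate}[label=(\arabic*)]
\item $y$ receives $B$ of each type in $C_{y}$. For each hidden archimedean $j$ it also receives $|v_{y}|_{j}/|u^{t}|_{j}$ of the type $t=t(\sigma,j)$.
\item If $\sigma$ is not $k$-typical, $y$ receives $\theta_{y,k}|v_{y}|_{k}/|u^{t}|_{k}$ of the type $t=t(\sigma,k)$.
\end{enumerate}
The number of $y$ with $t\in C_{y}$ is at most a polynomial times $e^{h(t)-\delta n}$.
Together with the margin on $h+\ell_{j}$ in (ii), this shows that (1) and (2) use a negligible fraction of each $M_{t}$.
Let $r_{t}(\theta)>0$ be what remains.
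\begin{enumerate}[label=(\arabic*),start=3]
\item If $t$ is typical for no component, $r_{t}$ is shared equally by the first $\min(M'_{\sigma},\lceil e^{h(t)-2\delta n}\rceil)$ outcomes of type $\sigma=\sigma(t)$.
\item Let $U^{k}:=\sum r_{t}u^{t}\in\R^{W}$, summed over the $k$-typical $t$. If $\sigma$ is $k$-typical, $y$ receives $r_{t}\,\theta_{y,k}|v_{y}|_{k}/U^{k}_{k}$ of each $k$-typical $t$.
\end{enumerate}
By the law of large numbers, $U^{k}\to e_{k}$ uniformly in $\theta$.
In step (3), $t\in\Gamma_{y}$ for every recipient $y$, by (iv) and $h(t)\ge2\delta n$.
So everything that $y$ receives lies in $C_{y}$, and (P2), (P3) and (P4) hold for all $\theta$.

\emph{Balancing.}
Consider the $k$-th coordinate of $\sum_{t}\kappa_{y,t}u^{t}$ as a fraction of $|v_{y}|_{k}$.
The amounts that carry the factor $\theta_{y,k}$ in (2) or (4) contribute exactly $\theta_{y,k}$.
Everything else is negligible.
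For the first part of (1) this follows from the definition of $C_{y}$.
For the rest of (1), (2) and (4) it follows from the margins on $\ell_{j}-\ell_{k}$ in (i) and (ii).
In (3), a type $t$ contributes at most
\[
\max\big(M_{t}/M'_{\sigma},\ e^{2\delta n}\big)\,e^{\ell_{k}(t)-\ell'_{k}(\sigma)}
\]
which is negligible by (iv).
The fraction is therefore $\theta_{y,k}+\gamma_{y,k}(\theta)$, with $\gamma_{y,k}$ continuous and $[0,1]$-valued.
Brouwer's theorem gives a $\theta$ with $\theta=1-\gamma(\theta)$.
For this $\theta$, $\ev f_{y}$ agrees with $v_{y}$ at the standard places.

It remains to see that step (4) hands out exactly the amounts $r_{t}$.
It hands out $\phi_{k}r_{t}$ of each $k$-typical $t$, for some number $\phi_{k}$.
Summing over $y$ and using $\sum_{y}v_{y}=1=\sum_{t}M_{t}u^{t}$ gives $\sum_{k}(\phi_{k}-1)U^{k}=0$.
The $U^{k}$ are linearly independent, so every $\phi_{k}$ equals $1$ and (P1) holds.
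\end{proof}

\subsection{Matching the conjugates}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
For $g\in\R[z]_{d}$ let $\|g\|$ be the least $r$ with $-rS^{d}\le g\le rS^{d}$ coefficientwise.
Note that $\|z_{a}g\|\le\|g\|$.
All implied constants depend only on $\bP$.

\emph{Small forms have large hidden values.}
There is $\vartheta<1$ with the following property.
If $d\ge d_{0}$ and $\beta\in\KK_{\R}$ is supported at one hidden archimedean place $j$, then
\begin{equation}\label{eq:cheap}
\beta=\ev g\quad\text{for some }g\in\R[z]_{d}\text{ with }\|g\|=O(\vartheta^{d}|\beta|_{j})
\end{equation}
To see this, pair $\KK_{\R}$ with itself by $\langle\zeta,a\rangle:=\operatorname{Re}\sum_{j}\zeta_{j}a_{j}$.
The image of $\{\|g\|\le1\}$ is compact and convex, with support function $\psi_{d}(\zeta)=\sum_{|t|=d}M_{t}|\langle\zeta,u^{t}\rangle|$.
The function $\psi_{d_{0}}$ is a norm, so $\psi_{d_{0}}(\zeta)\ge c_{1}|\zeta|_{j}$ for some $c_{1}>0$.
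Hence
\[
\psi_{d}(\zeta)=\sum_{|t|=d-d_{0}}M_{t}\,\psi_{d_{0}}(\zeta u^{t})\ \ge\ c_{1}|\zeta|_{j}\Big(\sum_{x}m_{x}|u_{x}|_{j}\Big)^{d-d_{0}}
\]
By~\eqref{eq:negativity}, the image contains a ball of exponentially large radius in the $j$-th factor.
This proves~\eqref{eq:cheap}.

\emph{Dividing the error.}
Fix a hidden archimedean $j$ and $d>d_{0}$.
Split the $j$-component of $v_{y}-\ev f_{y}$ into parts $\beta_{y,t}$ proportional to $\kappa_{y,t}|u^{t}|_{j}$.
By (P3), $|\beta_{y,t}|_{j}\le2\kappa_{y,t}|u^{t}|_{j}$.
Put $\beta_{t}:=\sum_{y}\beta_{y,t}$ and $\mu_{t}:=M_{t}|u^{t}|_{j}$.
Then $|\beta_{t}|_{j}\le2\mu_{t}$, and $\sum_{t}\beta_{t}=0$ because $\sum_{y}v_{y}=1=\ev S^{N}$.

\emph{Moving it to the mode.}
Let $t^{\circ}$ maximize $\mu$.
For $t\ne t^{\circ}$ choose $a,b$ with $t_{a}>t^{\circ}_{a}$ and $t_{b}<t^{\circ}_{b}$, and call $t':=t-e_{a}+e_{b}$ the parent of $t$.
This defines a tree rooted at $t^{\circ}$.
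Since $\log\mu$ is a sum of concave functions of the separate coordinates,
\[
\log\mu_{t'}-\log\mu_{t}\ \ge\ \log\mu_{t^{\circ}}-\log\mu_{t^{\circ}+e_{a}-e_{b}}\ \ge\ 0
\]
Let $T$ be the number of types of size $N$, and let $\bar\beta_{t}$ be the sum of $\beta$ over $t$ and its descendants.
Then $|\bar\beta_{t}|_{j}\le2T\mu_{t}\le2T\mu_{t'}$.
We have $z^{t}z_{b}=z^{t'}z_{a}$.
By~\eqref{eq:cheap} there is $q_{t}\in\R[z]_{d-1}$ with
\[
\ev(z^{t}z_{b}q_{t})=\bar\beta_{t},\qquad\|q_{t}\|=O\big(T\vartheta^{d}\min(M_{t},M_{t'})\big)
\]
Define forms $G_{t}$ by adding $z_{b}q_{t}$ to $G_{t}$ and $-z_{a}q_{t}$ to $G_{t'}$ for each edge of the tree.
A type has boundedly many neighbors, so
\[
\sum_{t}z^{t}G_{t}=0,\qquad\ev(z^{t}G_{t})=\beta_{t},\qquad\|G_{t}\|=O(T\vartheta^{d}M_{t})
\]

\emph{The correction.}
By~\eqref{eq:cheap}, choose $g'_{y,t}\in\R[z]_{d}$ with $\ev(z^{t}g'_{y,t})=\beta_{y,t}$ and $\|g'_{y,t}\|=O(\vartheta^{d}\kappa_{y,t})$.
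Put
\[
g^{j}_{y,t}:=g'_{y,t}+\frac{\kappa_{y,t}}{M_{t}}\Big(G_{t}-\sum_{y'}g'_{y',t}\Big)
\]
The bracket has value zero, so $\ev(z^{t}g^{j}_{y,t})=\beta_{y,t}$.
Also $\sum_{y,t}z^{t}g^{j}_{y,t}=\sum_{t}z^{t}G_{t}=0$ and $\|g^{j}_{y,t}\|=O(T\vartheta^{d}\kappa_{y,t})$.
Choose $d=O(\log N)$ so large that $\sum_{j}\|g^{j}_{y,t}\|\le\kappa_{y,t}/2$, and set
\[
\tilde f_{y}:=\sum_{t\in C_{y}}z^{t}\Big(\kappa_{y,t}S^{d}+\sum_{j}g^{j}_{y,t}\Big)
\]
These forms sum to $S^{N+d}$ and satisfy $\ev\tilde f_{y}=v_{y}$, which gives (P1) and (P3).
The support of $\tilde f_{y}$ is $C_{y}$ plus all types of size $d$.
It is connected, and the coefficients on it are at least $B$.
For (P4), add to the old witness $d$ copies of a letter maximizing $|u_{x}|_{j}$.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The degree $d>d_{0}$ will be taken large, depending only on $\bP$.

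\emph{A signed integer solution.}
We show that $v_{y}$ lies in the finitely generated group $\Lambda:=\sum_{t\in C_{y}}u^{t}A_{d}$.
It suffices to show this after tensoring with $\Z_{p}$ for each prime $p$.
We mark that operation by a hat and work in the product of the completions $\KK_{j}$ at the places over $p$, where $\hat\cO=\prod_{j}\cO_{j}$.

Let $e$ be the idempotent of the integral places over $p$.
If $j$ is not integral, $\hat A$ contains $c\,u_{x}^{i}\cO_{j}$ for all $x$ and $i$, and hence the whole factor $\KK_{j}$.
It follows that $e\hat A\subseteq\hat A$.
As a submodule of $\hat\cO$, $e\hat A$ is finitely generated over $\Z_{p}$, so $e\hat A\subseteq\hat A_{d}$ for large $d$.
For $p\nmid c$ this holds already at $d_{0}$, so one $d$ serves all primes.

Let $J$ be the set of integral places over $p$ at which some $u^{t}$ with $t\in C_{y}$ is a unit.
Choose $q\ge1$ such that $a^{q}\in1+c\,\cO_{j}$ for all units $a$ at all $j$ over $p$, and put
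\[
b:=e\prod_{t\in C_{y}}(1-u^{qt})
\]
Expanding the product gives $(e-b)v_{y}\in\sum_{t\in C_{y}}u^{t}e\hat A\subseteq\hat\Lambda$.
The remainder is $(1-e+b)v_{y}$.
Its $j$-th coordinate lies in $c\,\cO_{j}$ if $j\in J$, and has absolute value at most $|v_{y}|_{j}$ otherwise.
In both cases, using (P4) in the second, it lies in $c\,u^{t}\cO_{j}\subseteq\hat\Lambda$ for some $t\in C_{y}$.
So $v_{y}\in\Lambda$.
Fix $f^{0}_{y}\in\sum_{t\in C_{y}}z^{t}\,\Z[z]_{d}$ with $\ev f^{0}_{y}=v_{y}$.

\emph{Local relations.}
Let $\mathcal{I}$ be the homogeneous ideal of $\Z[z]$ whose part of each degree is the kernel of $\ev$ in that degree.
It is finitely generated, and we take $d$ at least as large as the degrees of its generators.
If $g_{1},\dots,g_{r}$ is a basis of $\mathcal{I}_{d}$, then $\mathcal{I}_{N+d}=\sum_{i}\Z[z]_{N}\,g_{i}$.
The $g_{i}$ also span the kernel of $\ev$ on $\R[z]_{d}$.

Suppose $C$ is a connected set of types and $f=\sum_{t\in C}z^{t}F_{t}$, with $F_{t}\in\R[z]_{d}$, has value zero.
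We claim that $f$ is a real combination of the $z^{t}g_{i}$ with $t\in C$.
For a single type this holds because $u^{t}$ is invertible.
Otherwise let $t$ be a leaf of a spanning tree, with neighbor $t'$ and $z^{t}z_{b}=z^{t'}z_{a}$.
Choose $G\in\R[z]_{d-1}$ with $\ev(z_{b}G)=\ev F_{t}$.
Then $z^{t}F_{t}=z^{t}(F_{t}-z_{b}G)+z^{t'}z_{a}G$.
The first term has the required form and the second can be absorbed at $t'$, so the claim follows by induction.

The plan is exact, so the claim gives real numbers $a_{y,t,i}$, for $t\in C_{y}$, with
\[
f_{y}-f^{0}_{y}=\sum_{t\in C_{y}}\sum_{i}a_{y,t,i}\,z^{t}g_{i}
\]

\emph{Rounding the totals.}
Put $a_{t,i}:=\sum_{y}a_{y,t,i}$.
The form $\sum_{t,i}a_{t,i}z^{t}g_{i}=S^{N}-\sum_{y}f^{0}_{y}$ must be read in degree $N+d$: here and in the previous display, $f_{y}$ stands for $f_{y}S^{d}$, which has the same value, and $S^{N}$ for $S^{N+d}$.
This form has integer coefficients and value zero, so it equals $\sum_{t,i}a^{0}_{t,i}z^{t}g_{i}$ for some integers $a^{0}_{t,i}$.
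The difference $a-a^{0}$ is a real syzygy of $g_{1},\dots,g_{r}$ of degree $N$.
The integer syzygies form a graded module with finitely many homogeneous generators.
The monomial multiples of these generators that have degree $N$ span the real syzygies of that degree, since the latter solve a rational linear system.
Expand $a-a^{0}$ in these multiples and round each coefficient to an integer.
Each coordinate $(t,i)$ occurs in boundedly many multiples, with bounded entries.
We obtain integers $b_{t,i}$ with
\[
\sum_{t,i}b_{t,i}z^{t}g_{i}=S^{N+d}-\sum_{y}f^{0}_{y},\qquad|b_{t,i}-a_{t,i}|\le B_{0}
\]
where $B_{0}$ depends only on $\bP$.

\emph{Rounding the parts.}
Every type $t$ belongs to some $C_{y}$, because $M_{t}>0$.
By rounding partial sums over these $y$, choose integers $b_{y,t,i}$ with $\sum_{y}b_{y,t,i}=b_{t,i}$ and $|b_{y,t,i}-a_{y,t,i}|\le B_{0}+1$.
The forms
\[
f^{0}_{y}+\sum_{t\in C_{y}}\sum_{i}b_{y,t,i}z^{t}g_{i}=\sum_{t\in C_{y}}z^{t}\Big(\kappa_{y,t}S^{d}+\sum_{i}(b_{y,t,i}-a_{y,t,i})g_{i}\Big)
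\]
have integer coefficients, take the values $v_{y}$, and sum to $S^{N+d}$.
Every coefficient of $S^{d}$ is at least $1$.
Their coefficients are therefore nonnegative once $B\ge(B_{0}+1)\sum_{i}\|g_{i}\|_{\infty}$, where $\|\cdot\|_{\infty}$ is the largest absolute value of a coefficient.
\end{proof}

\section{Proofs for Section~\ref{sec:rep}}\label{app:rep}

By Lemma~\ref{lem:monotone}, every finite integral~\eqref{eq:rep} is an additive monotone.

\subsection{Uniqueness}

Given tuples $\bpi^{1},\dots,\bpi^{r}$ and positive rationals $a_{i}$ with sum one, let $\bpi_{(n)}$ be the experiment that draws $i$ with probability $a_{i}$ and reports it together with $n$ samples of $\bpi^{i}$.
For a finite or tropical index, $L_{\xi}(\bpi_{(n)})/n\to\max_{i}L_{\xi}(\bpi^{i})$.
For a vertex atom, $\Phi_{\xi}(\bpi_{(n)})/n\to\sum_{i}a_{i}\Phi_{\xi}(\bpi^{i})$.
The tuple $\bpi_{(n)}$ is a statistic of the draw of $i$ together with $n$ samples of every $\bpi^{i}$, so dominated convergence applies to any representation~\eqref{eq:rep}.
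If $V$ denotes the vertex part of that representation, then
\begin{equation}\label{eq:mix}
\lim_{n\to\infty}\frac{D(\bpi_{(n)})}{n}=\int\varsigma_{\xi}\max_{i}L_{\xi}(\bpi^{i})\,dm(\xi)+\sum_{i}a_{i}V(\bpi^{i})
\end{equation}
The integral runs over the finite and tropical indices and does not depend on the $a_{i}$.

\begin{proof}[Proof of uniqueness in Theorem~\ref{thm:rep}]
Let $m$ and $m'$ represent the same $D$.

\emph{The vertex part.}
Take $r=2$ in~\eqref{eq:mix}, let $\bpi^{2}$ be the one-point tuple, and vary $a_{1}$.
This shows that $D$ determines $V$.
The vertex atoms are linearly independent.
Indeed, suppose $\sum_{k}c_{k}\Sh(\pi_{k})+\sum_{k\ne l}c_{kl}\KL(\pi_{k}\|\pi_{l})$ vanishes on all rational coins $\pi_{k}=(p_{k},1-p_{k})$, and hence on all real ones.
Differentiating in $p_{k}$ and $p_{l}$ gives
\[
\frac{c_{kl}}{p_{l}(1-p_{l})}+\frac{c_{lk}}{p_{k}(1-p_{k})}=0
\]
So all $c_{kl}$ vanish, and then so do all $c_{k}$.
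Thus $m$ and $m'$ agree on the vertex atoms.

\emph{The rest.}
On the remaining indices consider the functions $(f_{1}-f_{2})/q$, where $q$ is a positive integer and $f_{1},f_{2}$ are finite maxima of functions $\xi\mapsto L_{\xi}(\bpi)$.
Because $L_{\xi}$ is additive, they form a countable vector lattice $\mathcal{V}$ over $\Q$.
By~\eqref{eq:mix}, $\int\varsigma f\,dm=\int\varsigma f\,dm'$ for all $f\in\mathcal{V}$.

Fix $\bpi$ and let $f:=\Phi_{\cdot}(\bpi)=|L_{\cdot}(\bpi)|$, which lies in $\mathcal{V}$.
For $g\in\mathcal{V}$ the functions $\min(f,n\max(g,0))\in\mathcal{V}$ increase to $f\,\mathbf{1}_{\{g>0\}}$.
The finite signed measure $\varsigma f\,m-\varsigma f\,m'$ therefore vanishes on every set $\{g>0\}$, and it has total mass zero.
These sets are closed under finite intersections.
They also separate points.
Indeed, if all integer combinations of the $L_{\cdot}(\bpi')$ have the same sign at $\xi$ and at $\xi'$, then $L_{\xi}$ is a positive multiple of $L_{\xi'}$, and $\xi=\xi'$ by Lemma~\ref{lem:distinct}.
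A countable separating family of Borel sets generates the $\sigma$-algebra of a standard Borel space~\cite[Section~14]{kechris1995}.
Hence $f\,m=f\,m'$.
By Lemma~\ref{lem:distinct}, the countably many sets $\{\Phi_{\cdot}(\bpi)>0\}$ cover all indices, so $m=m'$.
\end{proof}

\subsection{Existence}

\begin{proof}[Proof of existence in Theorem~\ref{thm:rep}]
Let $D$ be an additive monotone.

\emph{Monotonicity in the atoms.}
Suppose $\Phi_{\xi}(\bP)\ge\Phi_{\xi}(\bQ)$ for all finite atoms.
Let $K'$ be the number field generated by the entries of $\bP$ and $\bQ$.
By weak approximation, choose $\theta\in K'\cap(0,1)$ with $|\theta|_{w}>1$ at every hidden archimedean place of $K'$.
Put $\brho:=\bQ\otimes\coin_{1/2}\otimes\coin_{\theta}$.
In $\bP^{\otimes a}\otimes\brho$, the factor $\bQ$ ensures the ring condition, $\coin_{1/2}$ ensures (R1), and $\coin_{\theta}$ ensures (R2).
Theorem~\ref{thm:rate} gives $R(\bP^{\otimes a}\otimes\brho\to\bQ)\ge a$, so $aD(\bP)+D(\brho)\ge aD(\bQ)$.
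Letting $a\to\infty$ yields $D(\bP)\ge D(\bQ)$.

\emph{Separation.}
Let $\mathcal{T}$ be the countable set of $K$-tuples up to relabeling.
Let $\cC\subseteq[0,\infty)^{\mathcal{T}}$ be the closure of the set of nonnegative multiples of finite atoms.
If $D$ were outside the closed convex hull of $\cC$, some finite form $F\mapsto\sum_{i}a_{i}F(\bpi^{i})$ would be nonnegative on $\cC$ and negative at $D$.
Both properties survive a small increase of the $a_{i}$, so after scaling we may take the $a_{i}$ to be integers.
Collecting the positive and negative terms into products $\bP$ and $\bQ$ contradicts the previous step.
So $D$ is the pointwise limit of finite sums $D_{n}$ of elements of $\cC$.

\emph{The measure.}
We use a compact cap of the cone, as in Choquet theory~\cite{phelps2001}.
Choose $\omega_{\bpi}>0$ with $\sum_{\bpi}\omega_{\bpi}\sup_{n}D_{n}(\bpi)\le1$.
The set $\cC_{1}:=\{F\in\cC:\sum_{\bpi}\omega_{\bpi}F(\bpi)\le1\}$ is compact and metrizable.
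Normalizing the summands of $D_{n}$ and placing the unused mass at $0$ writes $D_{n}$ as the barycenter of a probability measure on $\cC_{1}$.
A weak limit point $\mu$ of these measures satisfies $D(\bpi)=\int F(\bpi)\,d\mu(F)$ for all $\bpi$.

By uniqueness, the Borel map $(c,\xi)\mapsto c\,\Phi_{\xi}$ is injective for $c>0$ and finite or tropical $\xi$.
By the Lusin--Souslin theorem it has a Borel image and a Borel inverse~\cite[Section~15]{kechris1995}.
On that image, push $c\,d\mu$ forward to $\atoms$.
By Lemma~\ref{lem:closure}, the rest of $\mu$ lies on the finitely generated cone of the vertex atoms, and so does its integral.
This gives~\eqref{eq:rep}.
\end{proof}

\subsection{Real probabilities}

\begin{proof}[Proof of Corollary~\ref{cor:continuous}]
\emph{Standard integrals are continuous.}
Let $\mathcal{N}$ be a compact set of $\R$-tuples on one alphabet.
We claim that some rational $\brho$ has $\Phi_{\xi}(\bpi)\le\Phi_{\xi}(\brho)$ for all $\bpi\in\mathcal{N}$ and all standard atoms.
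It is enough to treat finite atoms.
Enumerate the rational tuples, and let $\brho_{n}$ be the $n$-th power of the product of the first $n$.
If the claim fails, there are $\xi_{n}$ and $\bpi_{n}\in\mathcal{N}$ with $\Phi_{\xi_{n}}(\bpi_{n})>\Phi_{\xi_{n}}(\brho_{n})$.
As in the proof of Lemma~\ref{lem:closure}, a subsequence of $\Phi_{\xi_{n}}/r_{n}$ converges to a functional that is positive at some rational tuple.
In each of the three cases there, the convergence is uniform on $\mathcal{N}$.
After division by $r_{n}$, the left side stays bounded and the right side tends to infinity, a contradiction.
By dominated convergence, an integral over standard atoms that is finite on rational tuples is finite and continuous on all $\R$-tuples.

\emph{Continuity excludes the pages.}
Let $D$ be a continuous additive monotone, and apply Theorem~\ref{thm:rep} with $K=\Q$.
The coins $\coin_{1/2+p^{-n}}$ converge to $\coin_{1/2}$, while every finite or tropical atom at the prime $p$ tends to infinity along them.
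By Fatou's lemma, $m$ gives these atoms no mass.
The two sides of~\eqref{eq:rep} are now continuous and agree on the dense set of rational tuples.
Uniqueness is inherited from Theorem~\ref{thm:rep}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
The Cauchy--Schwarz inequality gives $(\partial a+\partial b)^{2}/(a+b)\le(\partial a)^{2}/a+(\partial b)^{2}/b$, so $I$ is monotone.
It is additive by the Leibniz rule, since the cross term contains $\sum_{x}\partial\pi_{1}(x)=\partial1=0$.
A derivation vanishes on $\Q$, so $I(\bpi_{(n)})=n\sum_{i}a_{i}I(\bpi^{i})$.

Neither Lemma~\ref{lem:monotone} nor~\eqref{eq:mix} uses algebraicity.
If $I$ had a representation, varying the $a_{i}$ in~\eqref{eq:mix} would show that $I$ equals its vertex part.
Since $I$ vanishes on rational tuples, that part would be zero.
But $I(\coin_{\theta})>0$ for any $\theta\in K\cap(0,1)$ with $\partial\theta\ne0$.
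\end{proof}

\end{document}
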